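# The Optimal Error of Community Detection on Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the evolving stochastic block model, nodes move between communities at random, and an algorithm must maintain a clustering while reading only $\beta$ adjacency lists per step. The best known algorithm needs $O(\log n/p)$ queries per step, where $p$ is the density inside communities. It also needs degrees above $\sqrt n$ and very few edges between communities.

We determine the optimal error as a function of $\beta$, for edge probabilities bounded away from 1. It is of order $\Psi/\beta$, up to small additive terms, where $\Psi$ is the value of an explicit convex program. For sparse graphs and large $\beta$, our upper and lower bounds also agree in the leading constant. The algorithm runs with a constant number of queries per step, at large constant degree, and even when the densities inside and between communities are nearly equal. Under the earlier assumptions, $\Theta(1/p)$ queries per step are necessary and sufficient for the earlier error bound.

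## 1 Introduction

We study how accurately one can follow the communities of a changing network through a rate-limited interface. Anagnostopoulos, Łącki, Lattanzi, Leonardi and Mahdian [1] formalized this question. There are $n$ nodes and $k$ clusters with probabilities $\alpha_1\ge\dots\ge\alpha_k$. Edge probabilities are at least $p$ inside clusters and at most $q$ between them. On average, one node per step redraws its cluster and its edges.

Their main result [1, Theorem 5] assumes, for large constants $K$ and $\lambda$, that
$$p\alpha_i>Kq\quad\text{and}\quad p^2\alpha_i n\ge\lambda\log n\qquad\text{for all } i. \tag{1}$$
It uses $O(\log n/p)$ queries per step and has expected error $O(\Phi)$, where
$$\Phi=\Big(\sum_i\sqrt{\alpha_i\textstyle\sum_{j>i}\alpha_j}\Big)^2 .$$
Their lower bound for $\beta$ queries per step is $\Omega(\Phi/\beta)$. They close the gap for disjoint cliques ($p=1$, $q=0$). In general a factor $\log n/p$ remains, and no guarantee is given for smaller budgets.

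### 1.1 Our Contributions

The quantity that governs the problem is
$$\Psi(\alpha,p,q)=\min_{\rho}\sum_{i\ne j}\frac{\alpha_i\alpha_j}{2q+(p-q)(\rho_i+\rho_j)} .$$
Here $\rho$ ranges over probability distributions on the clusters, and the sum is over ordered pairs.

Suppose for this overview that the edge probabilities are exactly $p$ and $q$, with $p$ bounded away from 1. We replace (1) by the condition that $\Lambda=n\alpha_k(p-q)^2/p$ is at least a large constant times $\log(1/\alpha_k)$. For every $\epsilon>0$ and every $\beta$ between a large constant and $n$, Theorems 6 and 10 give
$$(2-\epsilon)(1-p)\frac{\Psi}{\beta}-2\ \le\ \text{optimal error}\ \le\ \frac{2+\epsilon}{1-p}\cdot\frac{\Psi}{\beta}+ne^{-\Omega(\Lambda)} .$$
This improves on [1] in three ways.

- **Queries.** Under (1), we obtain error $O(\Phi/(\beta p))$ in polynomial time. This gains a factor $\log n$ in the upper bound and a factor $1/p$ in the lower bound, which closes the gap.
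- **Assumptions.** Degrees may be bounded, and $q/p$ may tend to 1.
- **Leading constant.** For sparse graphs and growing $\beta$, the optimal error is $(2+o(1))\Psi/\beta$ under the conditions of Corollary 12. For $k$ equal clusters this is asymptotic to $\frac{k-1}{\beta(p+(k-1)q)}$, so edges between clusters make tracking *easier*.

The main idea is to separate noticing a move from identifying its destination. A pair of nodes changes its edge status only when one of them is reassigned. So if we can certify that a queried node has not been reassigned, a single changed edge proves that the other endpoint has been. One more query then identifies the new cluster of that endpoint.

As in [1], our algorithm allows unequal edge probabilities and knows neither $k$ nor $\alpha$. Unlike [1], we require all edge probabilities to be at most $1-\eta$, for an arbitrary fixed $\eta>0$. We claim no improvement when some of them tend to 1.

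## 2 Related Work

The evolving-data framework was introduced for sorting and selection [2], and extended to graph problems [3] and PageRank [4]. Optimal bounds are now known for sorting [5, 6] and for tracking labels on trees [7]. For community detection, we know of no earlier improvement on [1].

For static block models, exact recovery thresholds are given in [8] and minimax error rates in [9]. For balanced clusters, the static rate already has the form of our additive term $ne^{-\Omega(\Lambda)}$. Recovery of a fixed partition from adaptive observations is studied in [10, 11]. Work on dynamic block models, such as [12], assumes that whole snapshots are observed.

From [1] we take periodic restarts, a queue of nodes suspected of having moved, and the optimization of probing frequencies across clusters. Classifying a node by its edges to a preliminary clustering is standard [8], as are change-of-measure lower bounds [10]. One of our efficient implementations uses the method of Guédon and Vershynin [13], with a monotonicity argument in the style of [14].

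## 3 Model

Each node has a *label* in $[k]$, drawn independently from $\alpha$. Nodes with labels $i$ and $j$ are adjacent independently with probability $P_{ij}=P_{ji}$. Write $p_i=P_{ii}$ and $\kappa=1-\max_ip_i$.

**Evolution model:** In each step, each node is independently *reassigned* with probability $1/n$. It then redraws its label from $\alpha$ and all its edges from $P$. A *life* of a node is a period between consecutive reassignments. For the analysis we draw an edge indicator for every two lives of distinct nodes, independently given their labels. The graph at any step is induced by the current lives. The process is stationary.

**Query model:** After the reassignments of a step, the algorithm adaptively queries at most $\beta$ nodes and receives their neighbor lists. It then reports a partition $\hat{\mathcal C}$. Its *error* is $\min_\pi\sum_i|C_i\triangle\hat C_{\pi(i)}|$, where the $C_i$ are the current clusters, $\pi$ is a permutation, and empty parts are added if needed. This is twice the number of misplaced nodes.

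Fix $\eta\in(0,1/2]$. The algorithm knows $n$, $\eta$ and numbers $a,p,q,q_0$ with the following properties, where $C$ is a large constant.

**Assumption 1.**

1. $a\le\alpha_i\le1-\eta$ for all $i$.
2. $0\le q_0\le P_{ij}\le q<p\le p_i\le1-\eta$ for all $i\ne j$, and $p-q\ge\eta(p-q_0)$.
3. $\Lambda:=na(p-q)^2/p\ge C\log(1/a)$.

**Discussion:** The model is *homogeneous* if $p_i=p$ and $P_{ij}=q=q_0$ for all $i\ne j$. The condition $p-q\ge\eta(p-q_0)$ is then automatic. The upper bound on $\alpha_i$ is also assumed in [1]. If (1) holds and all $\alpha_i,p_i\le1-\eta$, then Assumption 1 holds with
$$q_0=0,\qquad a=\frac{\lambda\log n}{p^2n},\qquad \Lambda\ge\frac\lambda4\log n. \tag{2}$$
In that case the algorithm needs no knowledge of the cluster sizes.

From now on, $\Psi=\Psi(\alpha,p,q_0)$. Put $r_i=r_i(\rho)=q_0+(p-q_0)\rho_i$ and $\bar r=q_0+(p-q_0)/k$. The denominators in $\Psi$ are $r_i+r_j$. We have $p\rho_i\le r_i\le p$ and $\bar r\ge p/k\ge pa\ge\Lambda/n$. Moreover,
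$$\max\Big\{\frac{\eta}{2p},\ \frac{(ka)^2}{4\bar r}\Big\}\le\Psi\le\frac1{2\bar r}. \tag{3}$$
The first lower bound uses $\sum_{i\ne j}\alpha_i\alpha_j\ge\eta$. The second follows from Jensen's inequality, since $r_i+r_j$ averages to $2\bar r$ over the $k(k-1)$ pairs. The upper bound comes from uniform $\rho$.

## 4 Algorithms and Main Results

We take $\epsilon$ small in terms of $\eta$. It suffices to prove the theorems with $O(\epsilon)$ in place of $\epsilon$, where the hidden factor depends only on $\eta$. The positive constants $c,C'$ depend only on $\epsilon,\eta$ and may change between lines. The constant $C$ and the minimum budget $\beta_0$ are chosen last.

A quantity is *negligible* if it is at most $e^{-c\Lambda}$. By Assumption 1(3), it stays negligible after multiplication by $C'$ and by any fixed power of $1/a$, and hence by $k$.

Set
$$b=\lfloor\epsilon\beta\rfloor,\qquad T=\lceil n/b\rceil,\qquad \delta=4T/n\le8/b.$$
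Thus $\delta$ is as small as we wish. A *run* consists of four phases of $T$ steps, with steps numbered $1,\dots,4T$. Each node is reassigned $\delta$ times in expectation during a run.

**Lemma 1.** *Suppose the per-step budgets of the four phases sum to at most $\beta$, and the expected error of a run, averaged over Phase 4, is at most $E$. Then some algorithm with $\beta$ queries per step has expected error at most $E$ at every step $t\ge4T$.*

*Proof.* Start a new run every $T$ steps, with an initial offset uniform in $\{0,\dots,T-1\}$. Report the output of the run that is in Phase 4. At step $t$ its position in that phase is uniform, and the graph process is stationary. ∎

### 4.1 Identifying a Cluster with One Query

Phases 1 and 2 each query every node once, $b$ nodes per step, in a fixed order. Node $u$ gives its *first answer* at step $t_u\le T$ and its *second answer* at step $T+t_u$.

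A *base* consists of three fixed disjoint sets of $n_0=\lfloor\epsilon^2n\rfloor$ nodes: reference nodes $R$, *sentinels* $S$, and witnesses $W$. Let $u\in R\cup S$ have first answer $N_1$. A later neighbor list $N$ of $u$ *passes* if
$$|(N\triangle N_1)\cap W|<\theta\,|N\cap N_1\cap W|,\qquad\theta=\eta/4 .$$
Call $u$ *steady* if its list passes at every later step of the run at which $u$ is still in the life it had at $t_u$.

**Lemma 2.** *Fix $u\in R\cup S$.*

*(a) For each step $t>t_u$, the probability that $u$ has been reassigned since $t_u$ and its list at $t$ passes is at most $e^{-c\Lambda}/n$.*

*(b) Except with negligible probability, $u$ is steady.*

*Proof.* (a) Condition on the two lives being different, with labels $i,j$. Let $X$ count the witnesses in both lists and $Y$ those in exactly one. Witnesses contribute independently, with probabilities $x$ and $y$, say.

Two independent edges with probabilities $P',P''\le1-\eta$ disagree with probability at least $\eta(P'+P'')\ge2\eta P'P''$. Hence $y\ge2\eta x$ and $y\ge\eta a(p_i+p_j)$. It follows that $x\le p_ip_j\le C'y^2/a^2$ and $n_0y\ge c\Lambda$.

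Passing implies $X\ge1$ and $\theta X>Y$. Since $x(e^\theta-1)\le y/4$, its probability is at most
$$\mathbb E\big[Xe^{\theta X-Y}\big]=n_0xe^\theta\big(1+x(e^\theta-1)-y(1-e^{-1})\big)^{n_0-1}\le\frac{C'(n_0y)^2e^{-n_0y/3}}{n_0a^2}\le\frac{e^{-c\Lambda}}n .$$

(b) Let the life of $u$ at $t_u$ have label $i$, and put $\bar p=\sum_\ell\alpha_\ell P_{i\ell}\ge ap$. Let $X_0$ count the witnesses that are never reassigned in the run and are adjacent to this life. Let $Y_0$ count those that are reassigned and have some life adjacent to it.

These are binomial variables with $\mathbb EX_0\ge(1-\delta)n_0\bar p$ and $\mathbb EY_0\le2\delta n_0\bar p$. For $\delta\le\theta/10$, Chernoff bounds give $Y_0<\theta n_0\bar p/2\le\theta X_0$ except with negligible probability. Every list of this life has $X\ge X_0$ and $Y\le Y_0$. ∎

The factor $1/n$ in (a) lets us exclude all false passes in a run, even at bounded degree.

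Put $\xi=1/\lceil8/\eta\rceil$, $m=\lfloor\xi n_0a/4\rfloor$ and $M=m/\xi$. Then $m\ge cna$ and $M\ge16m$.

**Lemma 3.** *From the answers of Phases 1 and 2, restricted to $R\cup W$, one can compute $M$-element subsets of $R$, called seeds, such that the following holds except with negligible probability. There are exactly $k$ seeds, and they can be numbered $U_1,\dots,U_k$ so that:*

- *at every step after $T$, all but at most $2\xi M$ nodes of $U_i$ have label $i$;*
- *the nodes of $U_i$ have at most $2M$ lives in total during these steps.*

*Proof.* Let $G$ be the block-model graph formed by the lives of the nodes $u\in R$ at their steps $t_u$. Labels in this proof refer to these lives. Let $A\subseteq R$ contain the nodes whose second answer passes. Define a graph $H$ on $A$ by reading each pair from the first answer of whichever endpoint was queried later.

By Lemma 2(a), except with negligible probability every $u\in A$ keeps its life throughout $[t_u,T+t_u]$. Then $H=G[A]$.

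By Chernoff bounds, each label has at least $3n_0a/4$ nodes of $R$ that are never reassigned. By Markov's inequality, at most $n_0a/4$ nodes are not steady. Both statements fail with negligible probability. So $A$ contains at least $2M$ nodes of each label.

Let $\tau=(p+q)/2$. We claim that, for any two disjoint $m$-subsets of $R$, the number of edges of $G$ between them is

- at least $\tau m^2$ if all their nodes have the same label;
- less than $\tau m^2$ if no label occurs in both subsets.

One pair fails with probability at most $\exp(-m^2(p-q)^2/(8p))\le e^{-cm\Lambda}$. There are at most $(en_0/m)^{2m}\le(C'/a)^{2m}$ pairs, so the claim fails with negligible probability.

Call a subset of $A$ *cohesive* if any two disjoint $m$-subsets of it are joined by at least $\tau m^2$ edges of $H$. Every set with a single label is cohesive. Conversely, a cohesive $M$-set has fewer than $m$ nodes outside its most frequent label. Otherwise, as $M\ge3m$, its label classes could be split into two groups of at least $m$ nodes each.

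Call two cohesive $M$-sets *linked* if some cohesive set contains at least $2m$ nodes of each. If their most frequent labels agree, the nodes with that label form such a set. If the labels differ, such a set would have more than $m$ nodes of each of two labels, which is impossible. As seeds, take a maximal family of pairwise unlinked cohesive $M$-sets. It has exactly one member per label.

Finally, the seeds are independent of the reassignments of each $u\in R$ after step $T+t_u$. The number of such reassignments in a seed is binomial with mean at most $\delta M\le m/2$. It is at most $m$ except with negligible probability. This gives both conclusions. ∎

To *classify* a neighbor list, choose the seed that contains the most of its members. Call $v\notin R\cup W$ *legible* if, at every step after $T$, its list is classified as its current label.

**Lemma 4.** *Condition on the process inside $R\cup W$, and suppose the conclusions of Lemma 3 hold. Each $v\notin R\cup W$ is legible except with negligible probability.*

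*Proof.* Fix a life of $v$, with label $j$. At any step after $T$, its expected number of neighbors in $U_j$ is at least $M(p_j-2\xi(p_j-q_0))$. In any other seed it is at most $M(q+2\xi(p_j-q))$. Since $p_j-q\ge\eta(p_j-q_0)$, the gap is at least $M(p_j-q)/2$.

The count for a seed at step $t$ is the sum of edge indicators over its lives that have begun by $t$, minus the sum over those that have ended by $t$. Each is a partial sum, in a fixed order, of at most $2M$ independent Bernoulli variables with means at most $p_j$.

By the maximal form of Bernstein's inequality, all these partial sums deviate by less than $M(p_j-q)/8$, except with probability $4\exp(-cM(p_j-q)^2/p_j)$. This is negligible because $(p_j-q)^2/p_j\ge(p-q)^2/p$. Sum over the seeds and over the lives of $v$, whose expected number is at most $1+\delta$. ∎

### 4.2 Clustering Algorithm

We first choose probing frequencies that neither neglect a cluster nor put much weight on a few sentinels.

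**Lemma 5.** *One can compute from $\alpha$ a distribution $\rho$ with $r_i\ge\epsilon\max\{p\alpha_i,\bar r\}$ and $\rho_i\le C'\alpha_i\bar r/(pa)$ for all $i$, such that*
$$\sum_{i\ne j}\frac{\alpha_i\alpha_j}{r_i+r_j}\le(1+O(\epsilon))\Psi,\qquad\sum_{i,j}\frac{\alpha_i\alpha_j}{r_i+r_j}\le C'\Psi. \tag{4}$$

*Proof.* Mix a minimizer, $\alpha$ and the uniform distribution with weights $1-2\epsilon,\epsilon,\epsilon$. The mixture satisfies the lower bound on $r_i$. It also satisfies (4), since by (3) the diagonal terms sum to at most $1/(2\epsilon p)\le\Psi/(\epsilon\eta)$.

Now impose the caps $\rho_i\le\Gamma\alpha_i\bar r/(pa)$, where $\Gamma\ge1$. The caps sum to at least 1. So we can lower the set $J$ of violating coordinates to their caps and distribute the excess among the others within their caps. For $i\in J$ we still have $r_i\ge p\rho_i\ge\max\{p\alpha_i,\bar r\}$. Also $\sum_{i\in J}\alpha_i\le ka/\Gamma$.

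Write $\langle I,I'\rangle=\sum_{i\in I,j\in I'}\alpha_i\alpha_j/(r_i+r_j)$. Terms with $i,j\notin J$ have not increased, so $\langle J^c,J^c\rangle\le C'\Psi$ with $C'$ independent of $\Gamma$. By (3),
$$\langle J,J\rangle\le\frac{(ka/\Gamma)^2}{2\bar r}\le\frac{2\Psi}{\Gamma^2}.$$
The kernel $1/(r_i+r_j)=\int_0^\infty e^{-r_ix}e^{-r_jx}\,dx$ is positive semidefinite, so $\langle J,J^c\rangle^2\le\langle J,J\rangle\langle J^c,J^c\rangle$. For a large constant $\Gamma$, all terms involving $J$ therefore total at most $\epsilon\Psi$. ∎

**Preparation.** Use two disjoint bases $B_1,B_2$. Base $B_1$ *serves* all nodes outside $B_1$, and $B_2$ serves the nodes of $B_1$.

After Phase 2, each base computes its seeds and classifies the second answers of its sentinels. This splits $S$ into $S_1,\dots,S_k$. The base applies Lemma 5 to $\hat\alpha_i=|S_i|/n_0$, with $a/2,\eta/2$ in place of $a,\eta$. It then sets $\mu(u)=\rho_i/|S_i|$ for $u\in S_i$.

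Both bases also classify the second answers of the nodes outside $B_1\cup B_2$. Each class of $B_2$ is identified with the class of $B_1$ that it overlaps most. If any of these operations is undefined, the run reports an arbitrary partition.

**Tracking.** Every node has a *stored list*, initially its second answer. A queue is initially empty. Each step of Phases 3 and 4 proceeds as follows.

1. Each base makes $b$ *probes*, except that $B_1$ makes $\beta-7b$ in Phase 4. A probe draws $u\sim\mu$ independently and queries it.
2. For each probe whose answer passes, consider every node $v$ served by that base. If the answer and the stored list of $v$ disagree on the pair $uv$, append $v$ to the queue, unless it is already there.
3. Remove $b$ nodes from the queue, or all of them if there are fewer. Query them and replace their stored lists.
4. Report the partition obtained by classifying each node's stored list with the base that serves it.

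The four phase budgets are $b$, $b$, $3b$ and $\beta-5b$, which sum to $\beta$.

**Theorem 6.** *For all $\epsilon,\eta$ there are $C,c,\beta_0>0$ with the following property. Under Assumption 1, for every integer $\beta\in[\beta_0,n]$, the algorithm issues at most $\beta$ queries per step and, at every step $t\ge n$, has expected error at most*
$$\frac{2+\epsilon}{1-\max_ip_i}\cdot\frac{\Psi(\alpha,p,q_0)}{\beta}+ne^{-c\Lambda}.$$

We begin the proof by excluding unlikely failures. A sentinel is *reliable* if it is steady, legible and never reassigned in the run. A base is *sound* if the conclusions of Lemma 3 hold and, for all $i$, we have $|\hat\alpha_i-\alpha_i|\le\epsilon\alpha_i$ and at least a $1-\epsilon$ fraction of $S_i$ is reliable. Soundness depends only on the process inside the base.

A base is sound except with negligible probability. Indeed, by Chernoff bounds, $(1\pm\epsilon/4)n_0\alpha_i$ sentinels have label $i$ at their second query, and at most $\epsilon n_0\alpha_i/8$ of these are ever reassigned. By Markov's inequality, at most $\epsilon n_0a/8$ sentinels fail to be steady and legible.

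In a sound base, (4) holds for the true $\alpha$, because replacing $\hat\alpha$ by $\alpha$ changes every numerator by a factor $1+O(\epsilon)$. Moreover,
$$r_i\ge\epsilon\bar r,\qquad\mu(u)\le\min\Big\{\frac{C'\bar r}{npa},\ \frac2{n_0a}\Big\}. \tag{5}$$

Let $\mathcal E$ be the event that both bases are sound, their classes are identified correctly, and no probe of a sentinel reassigned since its first answer passes.

The failure probability of $\mathcal E$ is negligible. For the identification, except with negligible probability each label has at least $na/2$ nodes outside the bases at their second queries, while at most $na/8$ of all these nodes are illegible for either base. For the probes, a run has at most $C'n$ of them. By (5) and Lemma 2(a), each is a false pass in a sound base with probability at most $n_0\cdot\frac2{n_0a}\cdot e^{-c\Lambda}/n$.

A node is *stale* if it has been reassigned since its stored list was read. On $\mathcal E$, only stale nodes enter the queue, since a passing sentinel has kept its life since before any stored list was read. A stale node outside the queue is *unnoticed*. At the end of step $t$, let

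- $D_t$ be the number of unnoticed nodes;
- $D'_t$ be the number of those whose label differs from its value when their list was stored;
- $Q_t$ be the length of the queue.

Set all three to zero outside $\mathcal E$.

**Lemma 7.** *For $t\ge5T/2$ we have $\mathbb ED_t\le C'\Psi/\beta+ne^{-c\Lambda}$. Moreover,*
$$\frac1T\sum_{t>3T}\mathbb ED'_t\le(1+O(\epsilon))\frac{\Psi}{\kappa\beta}+ne^{-c\Lambda}.$$

*Proof.* Fix $v$. Condition on the process inside the base that serves it, and assume that base is sound. The lives of $v$ are independent of this information.

For two lives $x,y$ of $v$, with labels $i,j$, let $Z_{xy}$ be the set of reliable sentinels adjacent to exactly one of them. Given the labels, $\mu(Z_{xy})$ is a sum of independent variables, with mean at least
$$(1-\epsilon)\kappa\sum_\ell\rho_\ell(P_{i\ell}+P_{j\ell})\ge(1-\epsilon)\kappa(r_i+r_j).$$
By (5), the mean is at least $c\Lambda$ times the largest possible summand. The expected number of pairs of lives is $O(1)$. So, except with negligible probability, all pairs satisfy
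$$\mu(Z_{xy})\ge\lambda_{ij}:=(1-2\epsilon)\kappa(r_i+r_j). \tag{6}$$

Suppose $v$ is unnoticed at $t$. Its stored list comes from a life $x$, with label $i$, that was replaced at some step $s\le t$. Let $y(h)$ and $j(h)$ be its life and label at step $h$. No probe at a step $h\in[s,t]$ can have drawn a member of $Z_{x,y(h)}$. Otherwise $v$ would now be in the queue or would have a newer list.

Let the base make $b_h$ probes at step $h$, and put $N_s=\sum_{h=s}^tb_h$. Given a graph process satisfying (6), the probability that all these probes miss is at most
$$\exp\Big(-\sum_{h=s}^tb_h\lambda_{i,j(h)}\Big)\le\sum_{h=s}^t\frac{b_h}{N_s}e^{-N_s\lambda_{i,j(h)}},$$
by convexity. Given the reassignment times, each pair $(i,j(h))$ has law $\alpha\otimes\alpha$. Hence, up to a negligible term, $v$ is unnoticed with probability at most
$$\frac1n\sum_{s\le t}\sum_{i,j}\alpha_i\alpha_je^{-N_s\lambda_{ij}}.$$

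For $s\le t-\epsilon^2T$ we have $N_s\ge\epsilon^2n$, and these terms are negligible in total by (5). Let $\beta_v\ge b$ be the minimum of $b_h$ over $t-\epsilon^2T<h\le t$. Summing geometric series bounds the remaining terms by
$$\frac1{n\beta_v}\sum_{i,j}\frac{\alpha_i\alpha_j}{\lambda_{ij}}.$$
With (4), this proves the first claim.

For $D'_t$, if $v$ is not reassigned in $(s,t]$, only the terms with $i\ne j$ are needed. A further reassignment has probability at most $\delta$. The last bound therefore becomes
$$\frac{(1+O(\epsilon))\Psi/\kappa+\delta C'\Psi}{n\beta_v},$$
and we may take $\delta C'\le\epsilon$. In Phase 4 we have $\beta_v=\beta-7b$, except for the $3n_0$ nodes of $B_1$ and for at most $\epsilon^2T$ steps. The average of $1/\beta_v$ over nodes and steps is thus at most $1/(\beta-7b)+4\epsilon^2/b=(1+O(\epsilon))/\beta$. ∎

Arrivals to the queue are dependent and can come in bursts. We control them by observing that a large burst usually consists of nodes that were unnoticed for a long time.

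**Lemma 8.** $\displaystyle\frac1T\sum_{t>3T}\mathbb EQ_t\le\epsilon\Psi/\beta+ne^{-c\Lambda}$.

*Proof.* Work on $\mathcal E$, with $b\ge128$. Consider a maximal interval $[s,s+L-1]$ of the run on which $Q_t>0$ and which meets Phase 4. Let $N$ be the number of arrivals in it. Each of its steps removes $b$ nodes, so $N>bL$. The interval contributes at most $NL\le N^2/b$ to $\sum_tQ_t$.

The *origin* of an arrival is the reassignment that made the node stale. Distinct arrivals have distinct origins.

Call the interval *crowded* if at least $N/2$ reassignments occur within $N/8$ steps of $s$. For fixed $s$ and $N$, this count is binomial with mean at most $N/4+1$. It reaches $N/2$ with probability at most $e^{-N/20}$. So crowded intervals contribute at most $2T\sum_{N>b}N^2e^{-N/20}\le Te^{-cb}$ in expectation.

If the interval is not crowded, more than $N/2$ of its arrivals originate before $s-N/8$. In particular $N<32T$, so $s>3T-N/b\ge11T/4$. Each of these nodes is unnoticed during the $\lfloor N/128\rfloor\ge N/256$ steps preceding $s$, all of which are at least $5T/2$.

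This gives at least $N^2/512$ pairs of a node and a step at which it is unnoticed. No pair is used twice, since it is used only for that node's next arrival. Hence
$$\sum_{t>3T}\mathbb EQ_t\le Te^{-cb}+\frac{512}{b}\sum_{t\ge5T/2}\mathbb ED_t .$$
Apply Lemma 7, recall that $\Psi\ge\eta/2$, and take $\beta_0$ large. ∎

*Proof of Theorem 6.* On $\mathcal E$, a misplaced node is illegible, is in the queue, or is counted by $D'_t$. Outside $\mathcal E$ the error is at most $2n$. By Lemmas 4, 7 and 8, the expected error averaged over Phase 4 is at most $(2+O(\epsilon))\Psi/(\kappa\beta)+ne^{-c\Lambda}$. Lemma 1 finishes the proof, since $4T\le n$. ∎

Theorem 6 counts queries only. A $(1+\epsilon)$-approximate solution of the convex program suffices in Lemma 5, so everything except the search for seeds takes polynomial time. In two regimes that search can be made efficient too. The second includes every fixed $\alpha$, down to bounded degree.

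**Proposition 9.** *The bound of Theorem 6 is attained in polynomial time per step if either (a) condition (1) holds, with the parameters (2), or (b) $\Lambda\ge C/a^3$.*

*Proof.* We use the notation of Lemma 3. It suffices to find from $H$ one $M$-set per label, with fewer than $m$ nodes of other labels.

(a) With probability $1-n^{-4}$, all nodes of $R$ are steady and $A$ equals the set $A^*$ of nodes that keep their life between their two queries. This set is independent of $G$, and has at least $n_0/2$ elements except with probability $e^{-cn}$.

Put $d_i=|A^*|\sum_\ell\alpha_\ell P_{i\ell}\le(1+1/K)|A^*|\alpha_ip_i$. In $G[A^*]$, two nodes of label $i$ have at least $pd_i/2$ common neighbors in expectation. Nodes of labels $i\ne j$ have at most $q(d_i+d_j)\le p(d_i+d_j)/K$.

Since $pd_i\ge c\lambda\log n$, Chernoff bounds show the following with probability $1-n^{-4}$. Two nodes share a label exactly when their number of common neighbors is at least $p/8$ times the sum of their degrees. This recovers the partition of $A$. Failures add $O(n^{-3})\le\epsilon\Psi/\beta$ to the error.

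(b) Identify graphs with adjacency matrices. Let $X$ maximize $\sum_{u,w}(H_{uw}-\tau)X_{uw}$, within additive error 1, over positive semidefinite matrices with unit diagonal and nonnegative entries. Let $X^*$ indicate equality of labels on $A$.

Couple $G$ with a graph $G_0$ whose probabilities are exactly $p$ and $q$, so that $G\ge G_0$ inside clusters and $G\le G_0$ between them. Put $Y=G_0-\mathbb E[G_0\mid\text{labels}]$. The entries of $X^*-X$ are nonnegative inside clusters and nonpositive between them. Padding with zeros outside $A$, we get
$$1\ge\tfrac{p-q}2\sum_{u,w}|X^*_{uw}-X_{uw}|-|\langle Y,X^*-X\rangle| .$$

Grothendieck's inequality (see [13]) gives $|\langle Y,Z\rangle|\le2\max_{x,y\in\{\pm1\}^R}x^\top Yy$ for positive semidefinite $Z$ with diagonal at most 1. By Bernstein's inequality and a union bound, this maximum is at most $C'n^{3/2}\sqrt p$ with probability $1-e^{-n_0}$. Thus
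$$\sum_{u,w}|X^*_{uw}-X_{uw}|\le C'n^2\sqrt{a/\Lambda}\le m^2 .$$

So fewer than $m$ rows of $X$ are at $\ell_1$-distance more than $m$ from their rows in $X^*$. Call the other rows accurate. Rows of $X^*$ with different labels are at distance at least $4M\ge64m$.

Call a row of $X$ central if at least $M$ rows lie within $2m$ of it. Every accurate row is central. Every central row is within $3m$ of the row of $X^*$ for one label, and all accurate rows within $2m$ of it have that label. A maximal family of central rows at mutual distances above $6m$ therefore has one member per label. For each member, take $M$ rows within $2m$ of it as the seed. ∎

### 4.3 Lower Bound

**Theorem 10.** *For all $\epsilon,\eta$ there is $C$ with the following property. Consider a homogeneous model satisfying Assumption 1(1–2) and $npa\ge C\log(1/a)$. Let $\beta\ge1$ and $N\ge n$. Every algorithm with $\beta$ queries per step, even one that knows all parameters, has expected error, averaged over the first $N$ steps, at least*
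$$(2-\epsilon)(1-p)\frac{\Psi(\alpha,p,q)}\beta-2 .$$

The proof inserts one extra reassignment that no query sees. The difficulty is that the algorithm may know the graph and choose its queries to cover the nodes efficiently. We handle this with a bound that holds for all query sets at once.

*Proof.* We may assume that exactly $\beta$ queries are made per step. By (3), the claim is trivial unless $\beta\bar r<1$. In this proof put $L=\lceil1/(\epsilon\beta\bar r)\rceil$ and $m=\beta L$. For large $C$,
$$L\le m\le\frac2{\epsilon\bar r}\le\frac{2k}{\epsilon p}\le\frac{\epsilon n}2. \tag{7}$$

Fix $t\ge L$, and let $e_t$ be the error at step $t$. The *window* consists of the last $L$ steps up to $t$. A node is *quiet* if it is not reassigned in the window. For $1\le h\le L$, let $X_h$ be the set of lives queried in the last $h$ steps. A quiet node is *$h$-hidden* if its life is neither in $X_h$ nor adjacent to a member of $X_h$.

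Writing $\ell(x)$ for the label of life $x$, define, for each $h$,
$$z_i=\prod_{x\in X_h}(1-P_{i,\ell(x)}),\qquad y_i=z_ie^{-\epsilon p\alpha_i\beta h},\qquad w_i=\sum_{j\ne i}\alpha_jy_j,$$
$$g_h=\sum_j\alpha_jy_j,\qquad F_h=\sum_{i\ne j}\alpha_i\alpha_jy_iy_j .$$
Let $\Sigma_h$ be the sum of $w_{\ell(v)}$ over all $h$-hidden nodes $v$.

**Step 1: many nodes are hidden.** By (7) and Chernoff bounds, except with probability $\epsilon^2a^2/2$, the window has at most $2n$ lives and each label $i$ has at least $(1-\epsilon)n\alpha_i\ge3$ quiet nodes. Condition on reassignment times and labels with these properties.

Fix $h$, and replace $X_h$ by any fixed set of at most $m$ lives of the window. Then $\Sigma_h$ is a sum of independent variables in $[0,g_h]$, with mean $\nu\ge(1-\epsilon)nF_h-mg_h$. With probability at least $1-e^{-\zeta}$,
$$\Sigma_h\ge\nu-\sqrt{2g_h\nu\zeta}\ge(1-\epsilon)\nu-\frac{g_h\zeta}{2\epsilon}.$$

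There are at most $m(2en/m)^m$ choices of $h$ and the set. Take $\zeta=5m\log(2en/m)$, so that the union bound costs at most $n^{-3}\le\epsilon^2a^2/2$. We obtain an event $\mathcal G$, of probability at least $1-\epsilon^2a^2$, on which the above properties hold and the actual sets $X_h$ satisfy
$$\frac{\Sigma_h}n\ge(1-2\epsilon)F_h-\gamma g_h,\qquad\gamma=\frac{4m}{\epsilon n}\log\frac{2en}m. \tag{8}$$
By (7), for large $C$,
$$\gamma\le\frac{8ka\log(np)}{\epsilon^2\,npa}\le\epsilon^2ka.$$

**Step 2: hidden nodes force errors.** Call a node *outvoted* if, in its reported part at step $t$, some label is strictly more frequent than its own. Any matching of parts to clusters accepts at most one label per part. Hence at most $e_t/2$ nodes are outvoted.

Call a node *safe* if the count of its label in its part exceeds every other count by at least 3. On $\mathcal G$, at most $4e_t$ nodes are unsafe. To see this, take a part with $f$ nodes outside its most frequent label. It has at most $2f+2$ unsafe nodes, and it contributes at least $f$ to $e_t$. This suffices if $f\ge1$. If $f=0$ and the part has unsafe nodes, its size is 1 or 2. It then contributes at least 1, since all clusters have at least 3 nodes.

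Generate the process by drawing in advance a potential new life for every node and step, with its label and all its edges. An independent coin of bias $1/n$ activates each potential life. Fix the algorithm's random bits as well.

Suppose $v$ has label $i$ and is safe and $h$-hidden. Consider its unused life at step $t-h+1$. Given the realized process, this life has a label other than $i$ and no edge to $X_h$ with probability $\sum_{j\ne i}\alpha_jz_j\ge w_i$. In that case, activating it changes no answer through step $t$, by induction on the queries. The reported partition stays the same, and $v$ becomes outvoted.

Activation is injective and multiplies the probability of an outcome by $1/(n-1)$. For fixed $v$, different $h$ give disjoint sets of outcomes, since $v$ then has exactly one reassignment in the window. Summing over $v$ and $h$, and using $w_i\le1$,
$$\frac12\mathbb Ee_t\ge\frac1n\sum_{h=1}^L\mathbb E\big[\mathbf 1_{\mathcal G}(\Sigma_h-4e_t)\big]. \tag{9}$$

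We now insert (8). We have $\gamma g_h\le\epsilon^2g_h^2+\gamma^2/\epsilon^2$ and $g_h^2=F_h+\sum_i\alpha_i^2y_i^2$. By (3) and (7), each of the three quantities
$$\epsilon^2\sum_h\sum_i\alpha_i^2y_i^2\le\frac{\epsilon}{2p\beta},\qquad\frac{L\gamma^2}{\epsilon^2}\le\frac{2\epsilon(ka)^2}{\beta\bar r},\qquad L\Pr(\mathcal G^c)\le\frac{2\epsilon a^2}{\beta\bar r}$$
is $O(\epsilon)\Psi/\beta$. Since $F_h\le1$ and $4L/n\le2\epsilon$, inequality (9) gives
$$\Big(\frac12+2\epsilon\Big)\mathbb Ee_t\ge(1-3\epsilon)\sum_{h=1}^L\mathbb EF_h-O(\epsilon)\frac\Psi\beta. \tag{10}$$

**Step 3: averaging over time.** Let $\rho_\ell$ be the expected fraction of the first $\beta N$ queries that go to a node whose current label is $\ell$. Take $t$ uniform in $\{L,\dots,N\}$. Each query lies in the last $h$ steps for at most $h$ values of $t$. Therefore
$$\mathbb E\sum_{x\in X_h}P_{i,\ell(x)}\le(1+\epsilon)\beta h\,r_i(\rho).$$

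Use $1-P_{i\ell}\ge e^{-P_{i\ell}/(1-p)}$ and Jensen's inequality. This gives $\mathbb E[y_iy_j]\ge e^{-\beta h(s_i+s_j)}$, where
$$s_i=\frac{1+\epsilon}{1-p}\,r_i(\rho)+\epsilon\,r_i(\alpha).$$

For $x>0$ we have
$$\sum_{h=1}^Le^{-xh}\ge\frac{1-e^{-xL}}x-1\ge\frac1{x+1/L}-1.$$
Also $1/L\le\epsilon\beta\bar r$. Let $\rho'$ be the mixture of $\rho$, $\alpha$ and the uniform distribution, with weights proportional to $1+\epsilon,\epsilon,\epsilon$. Since $r_i$ is affine,
$$\beta(s_i+s_j)+\frac1L\le\frac{(1+3\epsilon)\beta}{1-p}\big(r_i(\rho')+r_j(\rho')\big).$$

By the definition of $\Psi$, it follows that
$$\sum_{h=1}^L\mathbb EF_h\ge\frac{(1-p)\Psi}{(1+3\epsilon)\beta}-1.$$
Substitute this into (10). The steps $L,\dots,N$ form at least a $1-\epsilon$ fraction of all steps, and $1-p\ge\eta$. The theorem follows. ∎

## 5 Comparison and Examples

We first compare the bounds in the setting of [1]. Here $\eta$ is fixed.

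**Corollary 11.** *Assume (1) and $\alpha_i,p_i\le1-\eta$ for all $i$. For $\beta_0\le\beta\le n$, a polynomial-time algorithm that knows only $n,p,q,\eta$ has expected error $O(\Phi/(\beta p))$ at every step $t\ge n$. In particular:*

- *$O(\log n/p)$ queries per step give error $O(\Phi/\log n)$;*
- *$O(1/p)$ queries per step give error $O(\Phi)$.*

*In the homogeneous model, error $O(\Phi)$ requires $\Omega(1/p)$ queries per step.*

*Proof.* Put $f_i=\alpha_i\sum_{j>i}\alpha_j$. Choosing $\rho_i$ proportional to $\sqrt{f_i}$ gives
$$\Psi\le2\sum_{i<k}\frac{f_i}{p\rho_i}=\frac{2\Phi}p.$$
By (3), this also shows $\Phi\ge\eta/4$. Apply Theorem 6 and Proposition 9(a). By (2), the additive term is at most $1/n=O(\Phi/(\beta p))$.

For the converse, (1) gives $q\le p/k$. If $\alpha_i\ge\alpha_j$ and $\rho_i<\rho_j$, exchanging $\rho_i$ and $\rho_j$ does not increase the objective. So some minimizer is nonincreasing, and it satisfies $r_i+r_j\le2p(\rho_i+1/k)$ for $i<j$. By Cauchy–Schwarz,
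$$\Psi(\alpha,p,q)\ge\frac1p\sum_i\frac{f_i}{\rho_i+1/k}\ge\frac{\Phi}{2p}.$$
Theorem 10 now gives $\beta=\Omega(1/p)$. ∎

**Corollary 12.** *Consider homogeneous models with $\alpha_1\le1-\eta$ and $a=\alpha_k$. Suppose that $p\to0$, that $\beta$, $\Lambda$ and $\Psi/\beta$ tend to infinity, and that $\log(\beta np)=o(\Lambda)$. Then the optimal long-run average error is $(2+o(1))\Psi/\beta$. For $k$ equal clusters it is*
$$(1+o(1))\,\frac{k-1}{\beta\,(p+(k-1)q)} .$$

*Proof.* Since $np\ge\Lambda/a$, we have $\log(1/a)=o(\Lambda)$. By (3), eventually $\beta\le\Psi\le n$, and the ratio of $ne^{-c\Lambda}$ to $\Psi/\beta$ is at most $2\beta np\,e^{-c\Lambda}/\eta\to0$. Apply Theorems 6 and 10 with arbitrarily small $\epsilon$. For equal clusters, convexity and symmetry show that uniform $\rho$ is optimal. ∎

Outside condition (1), $\Phi$ can greatly overstate the difficulty of the problem. Take $k=\lfloor\sqrt n\rfloor$ equal clusters with $p=1/2$ and $q=1/4$. Then $\Phi=\Theta(\sqrt n)$, but $\Psi\le2$ by (3). Theorem 6 gives constant expected error with a constant number of queries per step.
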